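# SPEED VERSUS STABILITY OF DETERMINISTIC METHODS FOR MONOTONE VARIATIONAL INEQUALITY PROBLEMS IN HILBERT SPACES OF LARGE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the output of a method depends on its starting point. We consider all deterministic Borel methods that evaluate an $\eta$-strongly monotone, $L$-Lipschitz operator at most $m$ times and leave the solution fixed, in separable Hilbert spaces of infinite or arbitrarily large dimension. The least possible worst-case Lipschitz constant of such a method is exactly $(1-\eta^2/L^2)^{m/2}$, the constant of the plain projection method. If the method must also reduce the distance to the solution by a factor $e^{-\Lambda}\le 1/2$, the least constant is $\exp(\Theta(Q\Lambda^2/m))$, where $Q=L^2/\eta^2$ and $25\sqrt Q\Lambda\le m\le Q\Lambda/30$. Tseng's method with a reduced step size attains this order of the exponent. Analogous sharp results hold for gradients, even if function values are available. In this model, every method with the optimal convergence rate for monotone equations or smooth convex minimization is exponentially unstable in the worst case.

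**Keywords.** Variational inequality; Tseng's extragradient method; Self-adaptive step size; Contraction; Initialization stability; Lower bound.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 65K15, 90C25, 90C60.

## 1. INTRODUCTION

In what follows, $H$ is a separable real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Given $A:H\to H$, the variational inequality problem asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C. \tag{1.1}$$

Suppose that $A$ is $\eta$-strongly monotone and $L$-Lipschitz. The projection method, which goes back to Zarantonello [2] when $C=H$, is

$$x_{n+1}=P_C(x_n-\lambda Ax_n). \tag{1.2}$$

For $\lambda=\eta/L^2$, each step is a contraction with constant $\sqrt{1-\eta^2/L^2}$. The error is therefore halved in $O(L^2/\eta^2)$ steps.

Korpelevich's extragradient method [3] and Tseng's variant [4],

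$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=y_n-\lambda(Ay_n-Ax_n), \tag{1.3}$$

need only $O(L/\eta)$ steps, and they also converge weakly for merely monotone $A$. Tian and Tong [1] chose $\lambda$ in (1.3) by an Armijo-like rule, and combined the resulting step with relaxation and with Yamada's hybrid steepest descent method [5].

Their paper uses two kinds of estimate side by side. Yamada's theorem requires a nonexpansive mapping in closed form, and the steepest descent step in [1] is a contraction. These properties compare two arbitrary points. The Tseng step, which replaces the nonexpansive mapping, is only shown not to increase the distance to a solution [1, (3.10)]. This suggests a question.

*Can a self-adaptive rule, or any other use of operator values, combine the speed of (1.3) with the two-point stability of (1.2)?*

Negative results are known for particular methods. Gorbunov, Loizou and Gidel [6] showed that the extragradient update operator need not be cocoercive. Sanz-Serna and Zygalakis [7] found Runge–Kutta methods that are not contractive on convex gradient systems for arbitrarily small steps. Closest to our work, Attia and Koren [8] proved that Nesterov's method [9] is exponentially unstable. They asked whether some other method with the optimal rate is polynomially stable.

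Nearly optimal stable methods are known for uniform stability in learning [10], and for perturbations of the starting point whose size is prescribed in advance [11]. Those results do not bound a Lipschitz constant. The plain gradient method is also known to be optimal on larger classes of operators, defined by inequalities at the solution alone [12, 13].

We answer the question for all deterministic Borel methods that use at most $m$ evaluations and leave the solution fixed, when the dimension is infinite or arbitrarily large. We assume no linear span condition and no continuity of the rules.

* No such method has a smaller worst-case Lipschitz constant than $m$ steps of (1.2) (Theorem 3.3).
* We determine the least Lipschitz constant compatible with a given speed, up to an absolute factor in the exponent, in the range stated in the abstract (Theorem 3.7).
* Methods with the optimal rate for monotone equations or smooth convex minimization have worst-case Lipschitz constants exponential in $m$ (Corollary 3.8). For deterministic methods and dimension-free Lipschitz dependence on the starting point, this answers the question of Attia and Koren in the negative.

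All the lower bounds follow from Theorem 3.1, which replaces an arbitrary method by one polynomial that is affine in each of $m$ variables. For Runge–Kutta methods, such functions appear in the stability theory of Burrage and Butcher [14]. Reducing arbitrary methods to one-variable polynomials by a resisting oracle is due to Nemirovsky [15]. Using concentration of measure to find prescribed configurations in a large set is due to Gromov and Milman [16]. Our extrapolation estimate is similar in spirit to the complex-analytic bounds in [17]. The new difficulty is to make two nearby runs of a possibly discontinuous method exactly consistent with a single operator.

Section 2 contains definitions and lemmas. Section 3 proves the main results. Section 4 illustrates them, and Section 5 concludes.

## 2. PRELIMINARIES

Fix $0<\eta<L$. Let $\mathcal M$ be the class of $\eta$-strongly monotone, $L$-Lipschitz operators on $H$. Let $\mathcal G$ be the subclass of gradients $A=\nabla f$. We treat both classes at once, using the following notation.

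| Class | $\Sigma$ | $Q$ | $\rho$ |
|---|---|---|---|
| $\mathcal M$ | $\{\zeta\in\mathbb C:\operatorname{Re}\zeta\ge\eta,\ \lvert\zeta\rvert\le L\}$ | $L^2/\eta^2$ | $\sqrt{1-\eta^2/L^2}$ |
| $\mathcal G$ | $[\eta,L]$ | $L/\eta$ | $(L-\eta)/(L+\eta)$ |

For the lower bounds we take $C=H$, so that $x^*$ is the zero of $A$.

**Definition 2.1.** An *$m$-scheme* consists of Borel maps $\varphi_1,\dots,\varphi_{m+1}$ with values in $H$. From a starting point $x$ it computes

$$q_j=\varphi_j(x,o_1,\dots,o_{j-1}),\qquad j=1,\dots,m+1,$$

and returns $T_Ax=q_{m+1}$. The reply $o_j$ is $Aq_j$ for $\mathcal M$, and $(\nabla f(q_j),f(q_j))$ for $\mathcal G$. In the second case $T_A$ may depend on $f$.

The maps may depend on $\eta$, $L$ and $m$. Methods that use at most $m$ evaluations are included by adding dummy evaluations. In particular, any fixed number of iterations of [1, Algorithm 3.1] is a scheme, because its line search has bounded length on $\mathcal M$.

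**Definition 2.2.** A triple $(m,K,\gamma)$ is *attainable* for a class if, for every $d$, some separable Hilbert space of dimension at least $d$ carries an $m$-scheme such that

$$\|T_Ax-T_Ax'\|\le K\|x-x'\|,\qquad \|T_Ax-x^*\|\le\gamma\|x-x^*\| \tag{2.1}$$

for all $A$ in the class and all $x,x'$.

One such scheme in an infinite-dimensional space is enough. If a scheme satisfies the first inequality and $T_Ax^*=x^*$, it satisfies the second with $\gamma=K$.

We use three standard results.

**Lemma 2.3.** [16] *Fix $k$, $p_0>0$ and $\delta>0$. If a Borel set of orthonormal $k$-tuples in $\mathbb R^n$ has invariant probability at least $p_0$, then its $\delta$-neighborhood has probability $1-o(1)$ as $n\to\infty$, uniformly in the set.*

**Lemma 2.4.** [18] *Let $F_1,\dots,F_n$ be continuous convex functions on a nonempty compact convex set $\mathcal P$ in a finite-dimensional space. Then $\min_{\mathcal P}\max_kF_k=\max_\mu\min_{\mathcal P}\sum_k\mu_kF_k$, where $\mu$ ranges over probability vectors.*

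**Lemma 2.5.** (Two-constants theorem for a half-disc [19].) *Let $h$ be entire, with $|h|\le M_1$ on $[-ir,ir]$ and $|h|\le M_2$ on $|v|=r$. For $0<v_0<r$,*

$$|h(v_0)|\le M_1^{1-\omega}M_2^{\omega},\qquad \omega=\frac4\pi\arctan\frac{v_0}r.$$

A polynomial $P(\zeta_1,\dots,\zeta_m)$ is *multi-affine* if it has degree at most one in each variable. We always write $p(\zeta)=P(\zeta,\dots,\zeta)$.

**Lemma 2.6.** *If $P$ is multi-affine, $a\ne b$, and $|P|\le K$ on $\{a,b\}^m$, then*

$$|p(\zeta)|\le K\left(\frac{|\zeta-a|+|\zeta-b|}{|a-b|}\right)^m,\quad\forall\zeta\in\mathbb C.$$

*Proof.* Apply linear interpolation at $a$ and $b$ in each variable. $\square$

The last lemma changes a vector field inside an open ball $B(c,r)$ with almost no loss in its derivative bounds.

**Lemma 2.7.** *For every $\delta\in(0,1)$ there is $\nu\in(0,1)$ with the following property. Let $Y,Z$ be smooth fields on a Hilbert space, with $\|Y'-Z'\|\le\ell$ on $B(c,r)$ and $\|Y(c)-Z(c)\|\le\ell\nu r$. Then some smooth field equals $Y$ on $B(c,\nu r)$, equals $Z$ outside $B(c,r)$, and has derivative at each $q$ within $\delta\ell$ of the segment $[Z'(q),Y'(q)]$.*

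*Suppose also that $Z=\nabla g$, $Y=\nabla\tilde g$ and $|\tilde g(c)-g(c)|\le\ell\nu^2r^2$. Then the new field can be chosen with a potential equal to $\tilde g$ on the small ball and to $g$ outside the large one.*

*Proof.* Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put

$$t=\|q-c\|,\qquad \chi(q)=\chi_0\!\left(\frac{\log(t/r)}{\log(1/\nu)}\right).$$

For small $\nu$, we have $\|\nabla\chi\|\le\delta/(7t)$ and $\|\nabla^2\chi\|\le\delta/(7t^2)$. For $\nu r\le t\le r$, we have $\|Y-Z\|\le2\ell t$ and, in the gradient case, $|\tilde g-g|\le3\ell t^2$. By the product rule, the field $Z+\chi(Y-Z)$, or $\nabla(g+\chi(\tilde g-g))$ in the gradient case, has the required properties. $\square$

We call this operation *grafting $Y$ into $Z$ on $B(c,r)$*.

## 3. MAIN RESULTS

**3.1. The reduction theorem.** We first show that the speed and the stability of any scheme are reflected in one polynomial.

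**Theorem 3.1.** *If $(m,K,\gamma)$ is attainable for $\mathcal M$ or $\mathcal G$, then there is a multi-affine polynomial $P$ in $m$ variables, with real coefficients, such that*

$$p(0)=1,\qquad |P|\le K\ \text{ on }\Sigma^m,\qquad |p|\le\gamma\ \text{ on }\Sigma.$$

Put $\alpha=(\eta+L)/2$ and $\Sigma_\varepsilon=\alpha+(1-\varepsilon)(\Sigma-\alpha)$. The main work is the following approximate version.

**Lemma 3.2.** *Let $(m,K,\gamma)$ be attainable, let $0<\varepsilon<1$ and $\xi_1,\dots,\xi_n\in\Sigma_\varepsilon$, and let $\mu$ be a probability vector. Then some real multi-affine $P$ satisfies*

$$|P|\le K+\varepsilon\quad\text{on }\Sigma_\varepsilon^m, \tag{3.1}$$

$$\varepsilon^{-2}|p(0)-1|^2+\sum_k\mu_k|p(\xi_k)|^2\le(\gamma+\gamma\varepsilon+2\varepsilon)^2. \tag{3.2}$$

*Proof.* We run the scheme on a randomly embedded, almost affine problem, and round the run so that it has finitely many possible records. A frequent record defines $P$. We then find two nearby embeddings with this record, and one operator that produces both runs.

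**Step 1. The model problem and the constants.** By scaling, assume $L=1$. On any Hilbert space, let $\mathcal K$ be the set of bounded linear operators $N$ with $\alpha I+N\in\mathcal M$. This set is convex. It contains the ball of radius $(1-\eta)/2$ about $0$ and lies in the ball of radius $2$. It also contains every normal operator with spectrum in $\Sigma-\alpha$. In particular,

$$\operatorname{dist}(N,(1-\varepsilon)\mathcal K)\le\varepsilon(1-\eta)/2\quad\Longrightarrow\quad N\in\mathcal K. \tag{3.3}$$

Define a real Euclidean space $X=X_1\oplus X_2\oplus X_3$ and a normal operator $S$ on it as follows.

* On $X_1=\mathbb R^{m+1}$, $S$ is diagonal with distinct real eigenvalues in $\Sigma_\varepsilon$. Choose $z\in X_1$ with no zero coordinate. Then $z,Sz,\dots,S^mz$ are independent. Scale $z$ so that its distance from $\operatorname{span}\{Sz,\dots,S^mz\}$ is at least $1/\varepsilon$.
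* On $X_2=\mathbb C^n$, $S$ multiplies the $k$th coordinate by $\xi_k$. Put $w=(\sqrt{\mu_k})_k$, a unit vector.
* On $X_3=\mathbb R^m$, with orthonormal basis $e_1,\dots,e_m$, $S=\alpha I$.

Put $\hat x=z+w$ and $Z_0(y)=S(y-z)-\alpha y$. For the class $\mathcal G$, $S$ is symmetric. In that case every field below carries a potential, and we use the gradient form of Lemma 2.7. For $\mathcal M$, all statements about potentials should be ignored.

Choose $\delta>0$ with $9\delta\le\varepsilon(1-\eta)/2$ and $(m+6)\delta\le\varepsilon\eta$. Take $\nu$ from Lemma 2.7, and put $\beta=\delta(\nu/3)^m$. Finally, choose scales

$$\delta\ge\theta_0>\theta_1>\dots>\theta_{4^m}=:\theta_*>0,\qquad 1/\theta_0\ge\|z\|+2\gamma+1.$$

Each $\theta_{k+1}$ is taken sufficiently small in terms of $\theta_k$ and the data fixed before the scales. Every smallness requirement below has this form, so the choice can be made recursively. For each subspace $V\subset X$, fix a finite $\theta_*$-net of its ball of radius $1/\theta_*$.

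We shall *test* at most $2m$ numbers, one after another. Start with the index interval $[0,4^m]$. To test $t$, let $k$ be the current midpoint. If $t\ge\theta_k$, call $t$ *large* and keep the right half. Otherwise call $t$ *small* and keep the left half. If $k$ is the left endpoint of the final interval, put $\theta=\theta_k$ and $\theta'=\theta_{k+1}$. Then

$$\text{every large number is}\ \ge\theta,\qquad\text{every small number is}\ <\theta'. \tag{3.4}$$

**Step 2. The replies.** Take a scheme satisfying (2.1) in a space $H\supset\mathbb R^d$. A *frame* is a linear isometry $U:X\to\mathbb R^d$. Given a frame, start the scheme at $U\hat x$. To the query $q_j$, $j\le m$, we give the operator value and function value

$$\alpha q_j+Ub_j,\qquad \tfrac\alpha2\|q_j\|^2+\langle Ub_j,q_j\rangle+h_j. \tag{3.5}$$

To define $b_j\in X$ and $h_j\in\mathbb R$, we maintain a field $G$ on $X$, initially zero. Write $g$ for the potential of $Z_0+G$, and put $V_j=\operatorname{span}\{\hat x,b_1,\dots,b_j\}$. Ties are broken in a fixed order.

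First test $1/\|q_j\|$, with $1/0=\infty$. If it is small, call $j$ *far* and put $b_j=0$, $h_j=0$.

Otherwise, let $y_j$ be the net point of $V_{j-1}$ nearest to $P_{V_{j-1}}U^*q_j$. Among the earlier indices called *new* below, let $i$ minimize $\|y_j-y_i\|$. Test

$$r_j=\tfrac12\min\{1,\|y_j-y_i\|\},$$

where $r_j=1/2$ if there is no such index. If $r_j$ is small, say that $j$ *repeats* $i$, and put $b_j=b_i$, $h_j=h_i$.

If $r_j$ is large, call $j$ *new*. Put $t_j=t_i+\beta r_je_j$ if $r_j<1/2$, and $t_j=\beta r_je_j$ otherwise. Graft the constant field $t_j$ into $G$ on $B(y_j,r_j)$, keeping the value of the potential at $y_j$. Then put

$$b_j=Z_0(y_j)+t_j,\qquad h_j=g(y_j)-\langle b_j,y_j\rangle.$$

Let us check this graft. Before it, $G(y_i)=t_i$ at each earlier new point, and $G$ vanishes at distance at least $1/2$ from all of them. Hence

$$\|t_j-G(y_j)\|\le(2\operatorname{Lip}G+\beta)r_j,$$

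and Lemma 2.7 applies with $\ell=(2\operatorname{Lip}G+\beta)/\nu$. The graft multiplies $\operatorname{Lip}G+\beta$ by at most $3/\nu$. So the final field satisfies $\operatorname{Lip}G\le\delta$. It vanishes outside at most $m$ balls of diameter at most one, so $\|G\|\le m\delta$ everywhere.

By (3.4), new points are at least $2\theta$ apart, and later grafts do not meet $B(y_j,\theta)$. Therefore, for every new $j$, the final field equals $t_j$ on $B(y_j,\nu\theta)$, and $g(y_j)$ is unchanged.

Call the output index $m+1$ far if $\|q_{m+1}\|>1/\theta_0$, and then put $y_{m+1}=0$. Otherwise define $y_{m+1}\in V_m$ by rounding as above.

The *record* of $U$ is the list of all labels and all points $y_j$. It determines $b_j$, $h_j$, $G$, $\theta$ and $\theta'$. All records belong to a finite set that depends neither on $d$ nor on the scheme.

**Step 3. A frequent record and its polynomial.** Let $U$ be uniformly distributed. Call $U$ *good* if

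$$\|U^*q_j-y_j\|\le2\theta_*\quad\text{for every }j\le m+1\text{ that is not far}. \tag{3.6}$$

Fix a possible record of the first $j-1$ replies, and let $V=V_{j-1}$. Feeding these replies to the scheme through (3.5) produces a point $q$ that depends only on $U|_V$. Given $U|_V$ and a unit vector $v\perp V$, the vector $Uv$ is uniform on the unit sphere of $\mathbb R^d\ominus UV$. Thus

$$\mathbb E\big[\langle Uv,q\rangle^2\,\big|\,U|_V\big]\le\frac{\|q\|^2}{d-\dim X}.$$

By Markov's inequality, the event that $\|q\|\le1/\theta_*$ and $\|P_{V^\perp}U^*q\|>\theta_*$ has probability tending to zero. A union bound over the finitely many partial records shows that $U$ is good with probability tending to one.

Consequently, there are a record and $p_0>0$ such that, for infinitely many $d$, the set $\mathcal U_d$ of good frames with this record has probability at least $p_0$. Fix this record, and let $J$ be its set of new indices. Below, $o(1)$ refers to $d\to\infty$ along this sequence. The letter $\Gamma$ denotes constants depending only on $\theta$ and the data fixed before the scales.

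For $i\in J$, the space $V_{i-1}$ is orthogonal to $e_i$, whereas $\langle b_i,e_i\rangle=\beta r_i\ge\beta\theta$. Also $\|b_i\|\le\Gamma$. So $\hat x$ and the $b_i$, $i\in J$, form a basis of $V_m$ whose coordinate functionals have norm at most $\Gamma$. For $j\in J\cup\{m+1\}$, write

$$y_j=c_{j0}\hat x+\sum_{i\in J,\ i<j}c_{ji}b_i,\qquad |c_{ji}|\le\Gamma,$$

and define

$$P_j(\zeta)=c_{j0}+\sum_{i\in J,\ i<j}c_{ji}(\zeta_i-\alpha)P_i(\zeta),\qquad P=P_{m+1}. \tag{3.7}$$

Each $P_j$ is multi-affine in $\zeta_1,\dots,\zeta_{j-1}$.

Let $\Pi$ be the projection onto $X_1\oplus X_2$. Then $\Pi b_i=(S-\alpha I)\Pi y_i-Sz$ for $i\in J$. Induction gives

$$\Pi y_j-p_j(S)\hat x\in\operatorname{span}\{Sz,\dots,S^{j-1}z\}.$$

Hence the $X_2$-component of $y_{m+1}$ is $p(S)w$, and its $X_1$-component lies in $p(0)z+\operatorname{span}\{Sz,\dots,S^mz\}$. It follows that

$$\|y_{m+1}-z\|^2\ge\varepsilon^{-2}|p(0)-1|^2+\sum_k\mu_k|p(\xi_k)|^2. \tag{3.8}$$

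**Step 4. Two frames with this record.** Fix $\zeta\in\Sigma_\varepsilon^m$, and put $s=(\theta')^{1/4}$. Define a real-linear map $D:X\to\mathbb C$ by $D=0$ on $V_m^\perp$, $D\hat x=1$ and, for $i\in J$ in increasing order,

$$Db_i=\begin{cases}(\zeta_i-\alpha)Dy_i,&|Dy_i|\ge s^2,\\ 0,&|Dy_i|<s^2.\end{cases}$$

This is well defined because $y_i\in V_{i-1}$. Comparison with (3.7) gives

$$\|D\|\le\Gamma,\qquad |Dy_{m+1}-P(\zeta)|\le\Gamma s^2. \tag{3.9}$$

Put $F=\ker D$ and $R=I-\frac{s^2}2D^*D$. Since $s$ is small, $0\le R\le I$.

By Fubini's theorem, there is an isometry $U_F:F\to\mathbb R^d$ such that $\mathcal U_d$ has probability at least $p_0$ among the frames extending $U_F$. Take one such extension $W_0$, and a frame $\widetilde W$ with range orthogonal to $W_0X$. Then

$$W_0'=W_0R+\widetilde W(I-R^2)^{1/2}$$

is another frame extending $U_F$, and $W_0^*W_0'=R$.

Let $O$ be a uniformly random orthogonal map of $\mathbb R^d$ fixing $U_FF$ pointwise. Put $W=OW_0$, $W'=OW_0'$ and $E_0=WX+W'X$. Each of $W,W'$ is uniform among the extensions of $U_F$. By Lemma 2.3, with probability tending to one, they are within $o(1)$ of frames $U,U'\in\mathcal U_d$ extending $U_F$. By selecting from a countable dense set of such frames, we make $U$ a Borel function of $W$ alone, and $U'$ a Borel function of $W'$ alone.

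Let $q_j,q_j'$ be the points of the two runs. Given $W$, the points $q_j$ are fixed, while $E_0\ominus WX$ is a uniformly random subspace of $\mathbb R^d\ominus WX$ of dimension at most two. If $j$ is not far, then $\|q_j\|\le1/\theta$, so the projection of $q_j$ on this subspace tends to zero in probability. The same holds with the two runs exchanged. Choose outcomes for which all these quantities are $o(1)$.

Put $E=UX+U'X$. The map $(v,v')\mapsto Wv+W'v'$ is injective on $X\oplus F^\perp$, and its Gram matrix does not depend on $d$. Since $U=U'$ on $F$, it follows that $\|P_E-P_{E_0}\|=o(1)$. We have obtained

$$U|_F=U'|_F,\qquad U^*U'=R+o(1),\qquad (U'-U)^*(U'-U)=s^2D^*D+o(1). \tag{3.10}$$

By (3.6), for large $d$ and every $j$ that is not far,

$$\|P_Eq_j-Uy_j\|\le3s^4,\qquad\|P_Eq_j'-U'y_j\|\le3s^4. \tag{3.11}$$

In particular, if $j$ equals or repeats $i\in J$, then

$$P_Eq_j\in B(Uy_i,5s^4),\qquad P_Eq_j'\in B(U'y_i,5s^4). \tag{3.12}$$

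**Step 5. One operator for both runs.** On $E$, start with the field $Z=U(Z_0+G)U^*$ and its potential $g\circ U^*$. Its derivative is within $\delta$ of

$$N_0=U(S-\alpha I)U^*\in(1-\varepsilon)\mathcal K.$$

On each of the disjoint balls $B_i=B(Uy_i,\nu\theta)$, $i\in J$, the field is affine, with derivative $N_0$ and value $Ub_i$ at the center.

We modify $Z$ inside $B_i$ so that it equals $Ub_i$ and $U'b_i$, respectively, on the two balls in (3.12). The potentials there will be $\langle Ub_i,\cdot\rangle+h_i$ and $\langle U'b_i,\cdot\rangle+h_i$. These grafts all use $\ell=5$. Note that $\|(U'-U)y_i\|\le\Gamma s$, which is small compared with $\nu^2\theta$.

*Case 1: $|Dy_i|<s^2$.* Then $b_i\in F$, so $Ub_i=U'b_i$ exactly. Graft this constant field on $B_i$. The resulting field is constant on $B(Uy_i,\nu^2\theta)$, which contains both balls in (3.12).

*Case 2: $|Dy_i|\ge s^2$.* Put $u=(U'-U)y_i$ and $u'=(U'-U)b_i$. By (3.10), $\|u\|\ge s^3/2$ for large $d$. Moreover, a plane in $E$ containing $u,u'$ can be identified isometrically with $\mathbb C$ so that

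$$u'=(\zeta_i-\alpha+o(1))u.$$

Take the operator that multiplies by $\zeta_i-\alpha$ on this plane and vanishes on its orthogonal complement. Add a symmetric operator of norm $o(1)$ to obtain $N_i$ with $N_iu=u'$. For large $d$, $N_i$ is within $\delta$ of $(1-\varepsilon)\mathcal K$. For the class $\mathcal G$ it is symmetric, because $\zeta_i$ is real.

Graft the affine field $q\mapsto Ub_i+N_i(q-Uy_i)$ on $B_i$, keeping the potential at the center. The resulting field takes the value $U'b_i$ at $U'y_i$. Next, graft the constants $Ub_i$ and $U'b_i$ on the disjoint balls of radius $s^3/5$ about $Uy_i$ and $U'y_i$. The inner balls of these grafts contain those in (3.12), because $s\le\nu/25$.

For the class $\mathcal G$ we must check the potentials. The desired value at both centers is $g(y_i)$. At $Uy_i$ there is no discrepancy. At $U'y_i$ the discrepancy is

$$\tfrac12\langle Ub_i+U'b_i,u\rangle=\tfrac12\big(\langle Ub_i,U'y_i\rangle-\langle U'b_i,Uy_i\rangle\big)=o(1),$$

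because $R$ is symmetric. So Lemma 2.7 applies for large $d$.

After these modifications, $Z'$ is everywhere within $6\delta$ of $(1-\varepsilon)\mathcal K$. The values of $Z$ have changed by at most $6\nu\theta\le6\delta$. Both $Z(0)$ and the potential at $0$ are bounded by $\Gamma$.

Finally, graft $Z\circ P_E$ into the zero field of $H$ on $B(0,1/\theta')$, with $\ell=3$. This is allowed for small $\theta'$, and we may also assume $\nu/\theta'>1/\theta$. Call the result $\widetilde Z$, and put

$$A=\alpha I+\widetilde Z.$$

The derivative of $\widetilde Z$ is within $9\delta$ of $(1-\varepsilon)\mathcal K$. By (3.3), $A$ belongs to the class under consideration.

At far queries, $\widetilde Z$ and its potential vanish, by (3.4). All other queries have norm at most $1/\theta$ and satisfy (3.12). Hence $A$ gives exactly the replies (3.5) in both runs. By induction on the queries,

$$T_A(U\hat x)=q_{m+1},\qquad T_A(U'\hat x)=q_{m+1}'.$$

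**Step 6. The two estimates.** Since $\alpha z+Z_0(z)=0$, we have $\|A(Uz)\|\le(m+6)\delta\le\varepsilon\eta$. Strong monotonicity gives $\|x^*-Uz\|\le\varepsilon$. By (2.1),

$$\|q_{m+1}-Uz\|\le\gamma(1+\varepsilon)+\varepsilon.$$

In particular, the output is not far. Now (3.6) gives $\|y_{m+1}-z\|\le\gamma+\gamma\varepsilon+2\varepsilon$, and (3.8) yields (3.2).

By (2.1), (3.10) and (3.11),

$$K(s+o(1))\ge\|q_{m+1}-q_{m+1}'\|\ge s|Dy_{m+1}|-6s^4-o(1).$$

Let $d\to\infty$ and use (3.9). We obtain

$$|P(\zeta)|\le K+\Gamma s^2+6s^3\le K+\varepsilon.$$

The polynomial $P$ was fixed before $\zeta$, and $\Gamma$ does not depend on $\zeta$. This proves (3.1). $\square$

*Proof of Theorem 3.1.* Let $\mathcal P$ be the set of real multi-affine $P$ with $p(0)=1$ and $|P|\le K$ on $\Sigma^m$. It is convex and compact.

Fix $\xi_1,\dots,\xi_n\in\Sigma$ and a probability vector $\mu$. Apply Lemma 3.2 to the points $\alpha+(1-\varepsilon)(\xi_k-\alpha)$, and let $\varepsilon\to0$. The polynomials are bounded on $\Sigma_{1/2}^m$, so a subsequence converges. Its limit belongs to $\mathcal P$ and satisfies $\sum_k\mu_k|p(\xi_k)|^2\le\gamma^2$.

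By Lemma 2.4, some member of $\mathcal P$ satisfies $|p(\xi_k)|\le\gamma$ for all $k$. Since the finite set of points was arbitrary, compactness of $\mathcal P$ completes the proof. $\square$

**3.2. The optimal contraction theorem.**

**Theorem 3.3.** *Consider either class, $\mathcal M$ or $\mathcal G$. Suppose that, in infinite dimension or in arbitrarily large finite dimensions, there is an $m$-scheme for which every $T_A$ is $K$-Lipschitz and fixes $x^*$. Then*

$$K\ge\rho^m.$$

*The bound is attained by $m$ steps of (1.2), with $\lambda=\eta/L^2$ for $\mathcal M$ and $\lambda=2/(\eta+L)$ for $\mathcal G$.*

*Proof.* The triple $(m,K,K)$ is attainable. Take $P$ from Theorem 3.1 and apply Lemma 2.6 at $\zeta=0$. Use the nodes $\eta\pm i\sqrt{L^2-\eta^2}$ for $\mathcal M$, and $\eta,L$ for $\mathcal G$. In both cases, $1\le K\rho^{-m}$. Conversely, it is classical that $I-\lambda A$ is $\rho$-Lipschitz for the stated steps, and $P_C$ is nonexpansive. $\square$

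Neither memory nor a change of metric gives a better contraction rate.

**Corollary 3.4.** *Let $H$ be infinite-dimensional. For each $A$ in one of the two classes, let $\Phi_A$ be an $r$-Lipschitz self-map of a metric space $Y_A$. Let $\iota_A:H\to Y_A$ and $\pi_A:Y_A\to H$ be $M$-Lipschitz, with $r$ and $M$ independent of $A$. Suppose that, for each $n$, the maps $\pi_A\Phi_A^n\iota_A$ fix $x^*$ and are given by a $(kn+k_0)$-scheme. Then $r\ge\rho^k$.*

*Proof.* Theorem 3.3 gives $M^2r^n\ge\rho^{kn+k_0}$. Take $n$th roots and let $n\to\infty$. $\square$

**3.3. The speed and stability theorem.** The upper bounds come from two simple methods. The first, for $\mathcal M$, is Tseng's method with a reduced step size.

**Algorithm 3.5.** Step 1: Given $x_0\in H$, $m\ge2$ and $\Lambda>0$, put $n=\lfloor m/2\rfloor$ and $\lambda=2\Lambda/(n\eta)$.

Step 2: Perform $n$ iterations of (1.3) and return $x_n$.

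The second, for $\mathcal G$ with $C=H$, is Nesterov's method with each gradient step repeated $k$ times. Its analysis follows the standard one [9, 20].

**Algorithm 3.6.** Step 1: Given $x\in H$ and $k,n\ge1$, put $u_0=y_1=x$.

Step 2: For $j=1,\dots,n$, compute

$$u_j=(I-L^{-1}\nabla f)^ky_j,\qquad y_{j+1}=u_j+\frac{j-1}{j+2}(u_j-u_{j-1}).$$

Step 3: Return $u_n$.

**Theorem 3.7.** *Consider either class. Let $0<\gamma\le1/2$, $\Lambda=\log(1/\gamma)$ and $\sqrt Q\Lambda\le m\le Q\Lambda/30$.*

(i) *If $(m,K,\gamma)$ is attainable, then*

$$K\ge\exp\left(\frac{Q\Lambda^2}{30m}\right).$$

(ii) *If also $m\ge25\sqrt Q\Lambda$, then in every $H$ some $m$-scheme satisfies (2.1) with*

$$K=\exp\left(\frac{330\,Q\Lambda^2}{m}\right).$$

*For $\mathcal M$, Algorithm 3.5 does so for problem (1.1) with any $C$, and with $38$ in place of $330$.*

*Proof.* (i) The range of $m$ forces $Q\ge900$. Take $P$ from Theorem 3.1, and put

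$$h(v)=p\big(\eta-\sqrt{L^2-\eta^2}\,v\big)\ \text{ for }\mathcal M,\qquad h(v)=p\big(\eta-(L-\eta)v^2\big)\ \text{ for }\mathcal G.$$

In both cases $|h|\le\gamma$ on $[-i,i]$, and $h(v_0)=1$ at $v_0=(Q-1)^{-1/2}$.

Apply Lemma 2.6 with the nodes used in Theorem 3.3. The ratio appearing there is, respectively,

$$\tfrac12(|v-i|+|v+i|)\le\sqrt{1+|v|^2},\qquad |v|^2+|1+v^2|\le1+2|v|^2.$$

Hence $|h(v)|\le Ke^{2m|v|^2}$.

Put $r=\pi\Lambda/(16mv_0)$. The range of $m$ gives $v_0<r<1$. By Lemma 2.5,

$$\Lambda\le\omega(\Lambda+\log K+2mr^2),\qquad 0<\omega\le\frac{4v_0}{\pi r}.$$

Therefore

$$\Lambda+\log K\ge\frac{\pi\Lambda r}{4v_0}-2mr^2=\frac{\pi^2(Q-1)\Lambda^2}{128m}\ge\frac{Q\Lambda^2}{15m}.$$

Since $\Lambda\le Q\Lambda^2/(30m)$, this proves (i).

(ii) **Case 1: the class $\mathcal M$.** In Algorithm 3.5, $n\ge m/3$ and $\lambda L\le1/4$. Apply one step of (1.3) to two points $x,\bar x$, with intermediate points $y,\bar y$. Write $\Delta x$, $\Delta y$ and $\Delta x^+$ for the differences, and put $a=Ax-A\bar x$, $b=Ay-A\bar y$.

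Firm nonexpansiveness of $P_C$ gives $\langle\Delta x-\lambda a-\Delta y,\Delta y\rangle\ge0$. Expanding $\Delta x^+=\Delta y-\lambda(b-a)$, we get

$$\|\Delta x^+\|^2\le\|\Delta x\|^2-\|\Delta x-\Delta y\|^2-2\lambda\eta\|\Delta y\|^2+\lambda^2\|b-a\|^2. \tag{3.13}$$

If $\bar x=x^*$, then $\bar y=x^*$ and $\|b-a\|\le L\|\Delta x-\Delta y\|$. Since $1-\lambda^2L^2\ge2\lambda\eta$, (3.13) gives $\|\Delta x^+\|^2\le(1-\lambda\eta)\|\Delta x\|^2$. After $n$ steps, the error is multiplied by at most $e^{-n\lambda\eta/2}=\gamma$.

For arbitrary $\bar x$, we have $\|b-a\|\le\frac52L\|\Delta x\|$. By (3.13), the logarithm of the Lipschitz constant of $n$ steps is at most

$$\frac{25}8n\lambda^2L^2=\frac{25Q\Lambda^2}{2n}\le\frac{38Q\Lambda^2}m.$$

**Case 2: the class $\mathcal G$.** A gradient step $u^+=u-\nabla f(u)/L$ is nonexpansive, does not increase $f$, and satisfies

$$f(u^+)-f(v)\le\tfrac L2\big(\|u-v\|^2-\|u^+-v\|^2\big),\quad\forall v\in H.$$

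Summing over $k$ steps in Algorithm 3.6 gives

$$f(u_j)-f(v)\le\tfrac L{2k}\big(\|y_j-v\|^2-\|u_j-v\|^2\big). \tag{3.14}$$

Put $\tau_j=2/(j+1)$, $v_0=x$, $v_j=u_{j-1}+(u_j-u_{j-1})/\tau_j$ and $E_j=f(u_j)-f(x^*)$. Then $y_j=(1-\tau_j)u_{j-1}+\tau_jv_{j-1}$. Taking $v=(1-\tau_j)u_{j-1}+\tau_jx^*$ in (3.14) and using convexity, we find

$$\frac{E_j}{\tau_j^2}-\frac{(1-\tau_j)E_{j-1}}{\tau_j^2}\le\frac L{2k}\big(\|v_{j-1}-x^*\|^2-\|v_j-x^*\|^2\big).$$

Since $\tau_1=1$ and $(1-\tau_j)/\tau_j^2\le1/\tau_{j-1}^2$, summation gives $E_n\le2L\|x-x^*\|^2/(kn^2)$. By strong convexity, Algorithm 3.6 halves the distance to $x^*$ whenever $kn^2\ge16Q$. Its Lipschitz constant is at most $3^n$, because

$$\|\Delta u_{j+1}\|\le2\|\Delta u_j\|+\|\Delta u_{j-1}\|.$$

Put $B=m/(3\Lambda)$, $n=\lceil32Q/B\rceil$ and $k=\lceil16Q/n^2\rceil$. The range of $m$ gives $n\le33Q/B\le B/2$, so $kn\le16Q/n+n\le B$. Apply the algorithm $\lceil\Lambda/\log2\rceil\le3\Lambda$ times in succession. This uses at most $m$ evaluations and multiplies the error by at most $\gamma$. The logarithm of the Lipschitz constant is at most $3\Lambda n\log3\le330Q\Lambda^2/m$. $\square$

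We now drop strong monotonicity.

**Corollary 3.8.** *Let $m^{-2}\le\varepsilon\le(500m)^{-1}$. Suppose that, in infinite dimension or in arbitrarily large finite dimensions, there is an $m$-scheme with one of the following guarantees.*

(a) *$\|A(T_Ax)\|^2\le\varepsilon L^2\|x-x^*\|^2$ for all $x$ and every monotone $L$-Lipschitz $A$ with a zero $x^*$.*

(b) *$f(T_Ax)-f(x^*)\le\varepsilon L\|x-x^*\|^2$ for all $x$ and every convex $f$ with $L$-Lipschitz gradient $A$ and a minimizer $x^*$.*

*If all these maps $T_A$ are $K$-Lipschitz, then*

$$K\ge\exp\left(\frac1{500\,\varepsilon m}\right).$$

*Proof.* In case (a), restrict to $\mathcal M$ with $\eta=\sqrt{8\varepsilon}\,L$. In case (b), restrict to $\mathcal G$ with $\eta=8\varepsilon L$. In both cases $Q=1/(8\varepsilon)$, and $(m,K,1/2)$ is attainable. The hypotheses of Theorem 3.7(i) hold with $\Lambda=\log2$, and $(\log2)^2/240>1/500$. $\square$

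The optimal order $\varepsilon=c/m^2$ is achieved by the anchored extragradient method [21] in case (a), and by Nesterov's method in case (b). For any scheme with this guarantee, where $c\ge1$ and $m\ge500c$, the corollary gives

$$K\ge e^{m/(500c)}.$$

Conversely, a dimension-free bound on $K$ that is polynomial in $m$ forces $\varepsilon=\Omega(1/(m\log m))$. In case (b), this is within a logarithmic factor of the rate of plain gradient descent.

## 4. NUMERICAL EXAMPLES

The values in this section come directly from the formulas above, not from computer experiments.

**Example 4.1.** For $C=H$, one step of (1.3) corresponds to

$$P(\zeta_1,\zeta_2)=1-\lambda\zeta_2(1-\lambda\zeta_1).$$

Take $L=1$ and $\lambda=1/2$, and let $\eta\to0$. Then $|P(i,i)|^2=13/16$, while $|P(-i,i)|^2=29/16$. The step contracts when $A$ rotates in the same direction near both evaluation points, and expands when the directions are opposite. Theorem 3.1 shows that, in large dimension, no scheme can prevent the derivatives at its evaluation points from varying independently in this way.

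**Example 4.2.** Take the class $\mathcal M$ with $L/\eta=10^5$ and $\gamma=e^{-1}$. Method (1.2) guarantees this accuracy after about $2\cdot10^{10}$ evaluations, and it is a contraction. Table 1 gives the bounds of Theorem 3.7 for smaller budgets.

Table 1: Bounds on $\log K$ in Example 4.2

| $m$ | Lower bound for every scheme | Upper bound for Algorithm 3.5 |
|---|---|---|
| $2.5\cdot10^6$ | $133$ | $152000$ |
| $10^7$ | $33$ | $38000$ |
| $10^8$ | $3.3$ | $3800$ |

## 5. CONCLUSION

Among deterministic Borel methods that use a bounded number of evaluations and leave the solution fixed, the projection method is exactly the best contraction in large dimension. In the range of Theorem 3.7, greater speed costs a Lipschitz constant $\exp(\Theta(Q\Lambda^2/m))$. Line searches, relaxation and memory cannot avoid this cost.

Our proof gives no useful estimate of the dimension required. The two starting points it produces may also be extremely close, relative to their distance from the solution. Randomized methods, and the best constant in the exponent, are not treated here.
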